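# Optimal Training for Social Machine Learning and the Cost of a Frozen Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social machine learning, each of $K$ agents turns $N$ labeled examples into a decision statistic, freezes it, and accumulates its values over a graph and over an unlimited stream of unlabeled data. Training succeeds if the accumulated statistic drifts toward the true class. Existing guarantees require $N\gtrsim C^2/\Delta^2$ for every $K$, where $C$ measures the complexity of the classifiers and $\Delta$ is the amount by which the target risk falls below $\log 2$. This work asks what the best possible training rule can guarantee, and answers the question for bounded, norm-constrained linear logits of arbitrary dimension. With independent training sets, the optimal exponent of the probability of failure is of order
$$K\min\{N\Delta,\;N^2\Delta^3/C^2,\;N^3\Delta^4/C^4\}.$$
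A corresponding formula holds for heterogeneous agents and arbitrary Perron weights. The exponent is attained by a local, polynomial-time rule that works with as few as three examples per agent. The third regime is caused by freezing the statistic. With three examples each, the number of agents needed is of order $C^4/\Delta^4$ if the statistics are frozen, and $C^2/\Delta^3$ if they may depend on the stream. Under empirical risk minimization with the usual debiasing, no number of agents suffices.

## I. Introduction

Social learning lets a network of agents identify a common hypothesis by repeatedly averaging the evidence in their private data streams [4], [5]. The classical algorithms need known likelihoods. Bordignon, Vlaski, Matta and Sayed [1] removed this requirement with the Social Machine Learning (SML) strategy. Each agent fits a logit function by empirical risk minimization, subtracts its training mean, and uses the result in place of the log-likelihood ratio.

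The central object of [1] is the *probability of consistent learning* $P_c$: the probability that training yields statistics whose network average has a positive mean under one class and a negative mean under the other. The bound in [1] was extended to positive margins and general losses in [2], and to approximate minimizers in [3]. All three works rely on uniform convergence of the empirical risk. They require of order $C^2/\Delta^2$ examples per agent, however many agents there are.

Consistent learning, however, asks only for two correct signs. It does not ask any agent to find a good classifier. This raises the question studied here: *what is the largest $P_c$ that a training rule can guarantee under the risk assumption of [1]?*

The closest results concern classification of a sequence from training samples [6], also called likelihood-free hypothesis testing. Minimax sample sizes are known for discrete and smooth distributions [7]–[9], and kernel tests are analyzed in [10] under a bounded-density assumption. For discrete distributions, an unlimited unlabeled sample lowers the training cost to that of goodness-of-fit testing [7]. The tests in that literature may process the unlabeled sample freely. Even the classifier tests of [8] may train on part of it, which SML does not allow.

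A second related problem is two-sample testing. On an alphabet of size $M$, its cost contains an $M^{2/3}$ term that is absent from goodness-of-fit testing [11]–[13]. Our sample complexity has the same form as the one in [13], with alphabet size $C^2/\Delta$ and distance $\sqrt\Delta$. Neither of our bounds follows from that result. The upper bound must handle arbitrary feature vectors and produce a centered statistic. The lower bound cannot rest on indistinguishability of the hypotheses, because in the third regime the data can distinguish them while every frozen statistic still fails.

This work makes three contributions. First, we determine the minimax exponent of $1-P_c$ up to constants, together with a strategy that attains it (Theorems 1 and 2). Second, we prove that freezing the statistic has a polynomial cost, which a decentralized rule can avoid (Theorem 3). Third, we show that the original strategy does need $C^2/\Delta^2$ examples per agent, so a new training rule is necessary (Proposition 1).

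*Notation:* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the positive semidefinite order. The Kullback–Leibler divergence is $\mathsf D(\cdot\|\cdot)$. The symbols $\asymp$ and $\gtrsim$ hide factors that depend only on the logit bound $\beta$ defined below.

## II. Background

### A. Inference Problem

A network of $K$ agents seeks the true state $\gamma_0\in\{-1,+1\}$. At time $i$, agent $k$ observes $h_{k,i}\sim L_k(\cdot|\gamma_0)$, independently over time. Its feature set $\mathcal H_k$ lies in the unit ball of a Euclidean space of any finite dimension. The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, with Perron vector $\pi$. Given bounded statistics $c_k:\mathcal H_k\to\mathbb R$, the agents run
$$\lambda_{k,i}=\sum_{\ell}a_{\ell k}\big(\lambda_{\ell,i-1}+c_\ell(h_{\ell,i})\big)\tag{1}$$
and decide according to the sign of $\lambda_{k,i}$. We call the statistics *frozen* because they do not change with $i$.

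Let $\mu_k^\gamma(c_k)$ be the mean of $c_k$ under $L_k(\cdot|\gamma)$, and define the *drift* $\mu^\gamma(c)=\sum_k\pi_k\mu_k^\gamma(c_k)$. Then $\lambda_{k,i}/i\to\mu^{\gamma_0}(c)$ almost surely [1].

### B. Social Machine Learning

Agent $k$ holds $N_k\ge3$ independent examples $(\tilde h_{k,n},\tilde\gamma_{k,n})$, with uniform labels and $\tilde h_{k,n}\sim L_k(\cdot|\tilde\gamma_{k,n})$. We assume that the training sets of different agents are independent. This is not assumed in [1], and Sec. IV-B treats the dependent case. The statistics are computed from the training data, and
$$P_c\triangleq\mathbb P\big(\mu^{+1}(c)>0>\mu^{-1}(c)\big).\tag{2}$$

We consider the norm-constrained logistic model, which also covers the last layer of a neural network with fixed hidden layers. For $C_k\ge1$ and $\beta\ge1$, let
$$\mathcal F_k\triangleq\{h\mapsto w^\top h:\ \|w\|\le C_k,\ |w^\top h|\le\beta\text{ on }\mathcal H_k\}.$$
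Its Rademacher complexity is at most $C_k/\sqrt{N_k}$, so $C_k$ and $\beta$ have the same meaning as in [1]. Define the logistic gain and the *risk gap* by
$$G(z)\triangleq\log2-\log(1+e^{-z}),\qquad \Delta_k\triangleq\sup_{f\in\mathcal F_k}\mathbb E\,G\big(\tilde\gamma_{k,1}f(\tilde h_{k,1})\big).$$
The network target risk of [1] is $\mathsf R^o=\log2-\sum_k\pi_k\Delta_k$. We call the likelihoods *$\Delta$-admissible* if $\mathsf R^o\le\log 2-\Delta$.

The network is *homogeneous* if $N_k=N$, $C_k=C$ and $\pi_k=1/K$ for all $k$. The likelihoods may still differ, and some agents may be uninformative. For such networks, [1, Thm. 1] gives an exponent of order $N\Delta^2$ once $N\gtrsim C^2/\Delta^2$.

### C. Minimax Formulation

Our object of study is
$$P_e^\star(\Delta)\triangleq\sup_{\{\mathcal H_k\}}\ \inf_{\text{training rules}}\ \sup_{\Delta\text{-admissible }\{L_k\}}(1-P_c).\tag{3}$$
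A training rule may be randomized, may pool the data of all agents, and may know everything except the likelihoods. Its outputs $c_k$ need not belong to $\mathcal F_k$.

The answer is expressed through the individual and network exponents
$$\psi_k(y)\triangleq\min\Big\{N_ky,\ \frac{N_k^2y^3}{C_k^2},\ \frac{N_k^3y^4}{C_k^4}\Big\},\tag{4}$$
$$\Psi(\Delta)\triangleq\min\Big\{\sum_k\psi_k(y_k):\ y\in[0,1]^K,\ \sum_k\pi_ky_k\ge\Delta\Big\}.\tag{5}$$
Thus $\Psi$ corresponds to the least favorable distribution of the risk gap among the agents. For $y\in(0,1]$,
$$\frac{\psi_k(y)}{y}=N_k\min\Big\{1,\frac{N_ky}{C_k^2}\Big\}\min\Big\{1,\frac{N_ky^2}{C_k^2}\Big\},\tag{6}$$
which is continuous and nondecreasing, and tends to zero with $y$.

## III. Leave-One-Out Training Strategy

The strategy combines covariance regularization, as used in kernel two-sample tests [14], with bagging [15]. It is arranged so that the agents' errors average out even when each training set is very small.

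### A. Training Phase

We describe one agent and drop the index $k$. Given a *level* $y\in(0,1]$, set
$$m=\Big\lfloor\frac N3\Big\rfloor,\quad r=\max\Big\{3,\frac{6\beta my}{C^2}\Big\},\quad\theta=\min\Big\{\frac1{32},\frac{my^2}{48C^2}\Big\},\quad\tau=\frac{2my}{rC^2}.\tag{7}$$
Let $x_n=\tilde\gamma_n\tilde h_n$. For $S\subseteq[2m]$, define
$$V_S=rI+\sum_{n\in S}x_nx_n^\top,\qquad w_S=\sum_{n\in S}V_{S\setminus\{n\}}^{-1}x_n,\qquad u_S(h)=\operatorname{clip}(\theta w_S^\top h),\tag{8}$$
where clip is the projection onto $[-\frac1{16},\frac1{16}]$. The vector $w_S$ is a ridge regression estimate in which each example is left out of the matrix that multiplies it.

The agent draws independent sets $S_1,\dots,S_m$. Each is obtained by choosing a size uniformly from $[m]$, and then a uniform subset of $[2m]$ of that size. The agent then forms
$$g(h)=\sum_{b=1}^m\big[u_{S_b}(h)-u_{S_b}(\tilde h_{2m+b})\big].\tag{9}$$
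Each term is debiased with one example that took no part in the fit.

### B. Prediction Phase

Let $\omega=\Psi(\Delta/2)/\Delta$. Agent $k$ takes as its level the smallest $y_k\in(0,1]$ satisfying
$$\psi_k(y_k)/y_k=\omega\pi_k,\tag{10}$$
and runs (1) with $c_k=g_k/(m_k\theta_k\tau_k)$. If (10) has no solution, the agent sets $y_k=1$ and $c_k=0$, and only relays information. The levels depend on design parameters alone, so no training data are exchanged.

## IV. Optimal Consistency of Social Machine Learning

### A. Learning Consistency

**Theorem 1 (Minimax Probability of Consistent Learning).** *For $0<\Delta\le1/256$,*
$$2^{-14}\exp\{-900\,\Psi(256\Delta)\}\ \le\ P_e^\star(\Delta)\ \le\ 2\exp\Big\{-\frac{\Psi(\Delta/2)}{36000\,\beta}\Big\}.\tag{11}$$
*The upper bound is achieved by the strategy of Sec. III and holds for all $\Delta\le\log2$.*

*Proof:* See Appendices A and B. ∎

Theorem 1 has two immediate implications. First, it contains no threshold on the Rademacher complexity. The individual exponents add up in (5), so agents with far too little data to learn alone can form a reliable network. Second, the lower bound allows pooled training, while the upper bound uses local training. In the minimax sense, pooling can therefore improve only the constants.

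The theorem also shows how unequal training sets matter. If $\Delta\le\min_k\pi_k\min\{1,C_k^2/N_k\}$, only the last term of (4) is relevant, and Hölder's inequality gives
$$\Psi(\Delta)=\Delta^4\Big(\sum_k\frac{(\pi_kC_k)^{4/3}}{N_k}\Big)^{-3}.$$
For uniform $\pi$ and a common $C$, this equals $K(N_{\max}/\alpha)^3\Delta^4/C^4$, where $\alpha=\sum_k\pi_kN_{\max}/N_k$ is the imbalance penalty of [1].

### B. Sample Complexity

**Theorem 2 (Minimax Sample Complexity).** *Consider a homogeneous network with $\Delta\le1/256$. Let $\varepsilon\le2^{-15}$ and $\kappa=\log(1/\varepsilon)/K$. The smallest $N\ge3$ for which $P_e^\star(\Delta)\le\varepsilon$ satisfies*
$$N^\star\asymp1+\frac{\kappa}{\Delta}+\frac{C\kappa^{1/2}}{\Delta^{3/2}}+\Big(\frac C\Delta\Big)^{4/3}\kappa^{1/3}.\tag{12}$$

*Proof:* See Appendix C. ∎

We compare (12) with the sufficient size in [1, Thm. 2], which is of order $(C^2+\log(1/\varepsilon))/\Delta^2$.

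*a) Term $C$:* The dependence on the complexity falls from $C^2$ to $C^{4/3}$, even for a single agent.

*b) Term $\Delta$:* The worst power of the risk gap falls from $\Delta^{-2}$ to $\Delta^{-3/2}$, and to $\Delta^{-1}$ at high confidence.

*c) Role of the network:* The size $K$ enters only by dividing $\log(1/\varepsilon)$. In the third regime, halving the training sets requires about eight times as many agents.

*d) Dependent training sets:* Suppose the agents share $N$ and $C$, but their training sets are arbitrarily dependent. Take every level equal to $\Delta/2$. Lemma 1 in Appendix A and Hölder's inequality with weights $\pi_k$ give
$$1-P_c\le2\exp\{-\psi(\Delta/2)/(18000\beta)\}.$$
Hence (12) holds with $K$ replaced by $1$. This cannot be improved, since all agents might have the same likelihoods and the same examples.

### C. Cost of a Frozen Statistic

The last term in (12) comes from the need to center the statistic before the stream is seen. An agent that has observed a feature once cannot tell whether it is rare and informative, or frequent and equally likely under both classes. Frequent features shift both drifts by the same unknown amount. The stream would reveal this shift, but a frozen statistic cannot use that information.

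**Theorem 3 (Statistics That Depend on the Stream).** *Consider a homogeneous network with $\Delta\le1/256$.*

*i) In (1), each term $c_\ell(h_{\ell,i})$ can be replaced by a function of agent $\ell$'s training set and of the running mean and covariance of its stream, with the following guarantee. For all $\Delta$-admissible likelihoods and either state, the decisions fail to converge to the truth with probability at most*
$$\frac{615\,\beta C}{N\sqrt{K\Delta^3}}.$$

*ii) For suitable feature sets, every decision based on all training sets and all infinite streams errs with probability at least $\frac14\exp\{-2^{13}KN^2\Delta^3/C^2\}$, for some $\Delta$-admissible likelihoods and some state.*

*Proof:* See Appendix D. ∎

### D. Comparison with Empirical Risk Minimization

**Proposition 1 (Failure of In-Sample Debiasing).** *Consider a homogeneous network with $\Delta\le1/120$ and $N\le C^2/(120\Delta)^2$. Let each agent minimize the empirical logistic risk over $\mathcal F_k$ and subtract the empirical training mean, as in [1]. There are feature sets and $\Delta$-admissible likelihoods for which $P_c\le e^{-KN/8}$.*

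*Proof:* See Appendix E. ∎

In this example, a larger network makes failure more certain. The table collects the resulting orders for fixed $\beta$ and a fixed small error probability.

| Strategy | Examples per agent | Agents needed if $N=3$ |
|---|---|---|
| Strategy of [1] | $C^2/\Delta^2$ | no number suffices |
| Best frozen statistics | $1+\dfrac{C}{K^{1/2}\Delta^{3/2}}+\dfrac{(C/\Delta)^{4/3}}{K^{1/3}}$ | $C^4/\Delta^4$ |
| Best unrestricted rule | $1+\dfrac{C}{K^{1/2}\Delta^{3/2}}$ | $C^2/\Delta^3$ |

## V. Concluding Remarks

For norm-constrained linear logits, consistent social learning requires polynomially less training than empirical risk minimization uses, and additional agents can replace labeled examples. When examples are scarce, the limiting step is centering the statistic.

Several questions remain open. The numerical constants were not optimized, and the two bounds in (11) do not match in $\beta$. Our strategy needs a lower bound $\Delta$ on the risk gap. The hard instances have dimension of order $C^2/\Delta$, so smaller dimensions may allow better rates. Theorem 3 is sharp only at a fixed error probability.

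## Appendix A: Proof of the Upper Bound in Theorem 1

The main step is an exponential moment bound for one agent. To prove it, we tilt the law of the training set toward unfavorable outcomes. The tilted law is exchangeable, so two examples are nearly independent once we condition on others. This use of the chain rule is known from correlation rounding [16] and finite de Finetti theorems [17]. For conditionally independent examples, the form of (8) turns the mean prediction into a nonnegative quadratic form. Property 1 and Lemmas 2–4 are in Appendix F.

**Lemma 1 (Exponential Moment of the Drift).** *For every level $y\in(0,1]$, all likelihoods and both values of $\gamma$, the function $g$ of agent $k$ satisfies*
$$\log\mathbb E\exp\{-\gamma\mu_k^\gamma(g)\}\le-m\theta\tau\,(\Delta_k-y).$$
*Moreover, $m\theta\tau\ge\psi_k(y)/(18000\,\beta y)$.*

*Proof:* By (7),
$$\theta\ge\tfrac1{48}\min\{1,my^2/C^2\},\qquad \tfrac1{3\beta}\min\{1,my/C^2\}\le\tau\le\tfrac1{3\beta}.$$
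Since $m\ge N/5$, the second claim follows from (6). For the first claim, let $p$ be the law of $x_1$.

*a) Centering.* We have $\gamma\mu_k^\gamma(g)=\sum_bY_b$, where $Y_b=\gamma[\mu_k^\gamma(u_{S_b})-u_{S_b}(\tilde h_{2m+b})]$. Condition on $x_1,\dots,x_{2m}$, which makes the $Y_b$ independent and identically distributed.

Condition also on $S_b$, and write $u=u_{S_b}$. Since $u$ is odd, $\mathbb E_pu=[\mu_k^{+1}(u)-\mu_k^{-1}(u)]/2$. Therefore
$$Y_b=\mathbb E_pu+\gamma\big[\mathbb Eu(\tilde h_{2m+b})-u(\tilde h_{2m+b})\big].$$
This variable has mean $\mathbb E_pu$, second moment at most $2\mathbb E_pu^2$, and absolute value at most $1/8$. Use $e^{-z}\le1-z+z^2$ for $|z|\le1$, average over $S_b$, and use $1+z\le e^z$. We obtain
$$\mathbb E e^{-\gamma\mu_k^\gamma(g)}\le Z\triangleq\mathbb Ee^{-\Gamma},\qquad\Gamma\triangleq\sum_{t=1}^m\binom{2m}{t}^{-1}\sum_{|S|=t}\mathbb E_p[u_S-2u_S^2].$$
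Here $\Gamma$ is a bounded symmetric function of $x_1,\dots,x_{2m}$.

*b) Tilting.* Let $\nu$ have density $e^{-\Gamma}/Z$ with respect to $p^{\otimes2m}$, and let $D=\mathsf D(\nu\|p^{\otimes 2m})$. Then $\nu$ is exchangeable, and
$$-\log Z=\mathbb E_\nu\Gamma+D,\qquad \mathbb E_\nu\Gamma=\sum_{t=1}^m\mathbb E_\nu\mathbb E_p[u_{[t]}-2u_{[t]}^2].\tag{13}$$
Let $d_t$ be the expected divergence from $p$ of the conditional law of $x_t$ given $x_1,\dots,x_{t-1}$. Let $I_t$ be the mutual information of $x_t$ and $x_{t+1}$ given the same variables. Both are computed under $\nu$. Exchangeability gives $I_t=d_{t+1}-d_t$, so
$$D=\sum_{t=1}^{2m}d_t=2md_1+\sum_{t=1}^{2m-1}(2m-t)I_t.$$
All terms are nonnegative. Hence
$$\sum_{t=1}^md_{t+1}\le D,\qquad\sum_{t=1}^mtI_t\le D,\qquad md_1\le D/2.\tag{14}$$

*c) Replacing the test point by a training point.* Fix $t\in[m]$. Write $u=u_{[t]}$ and $v_t=w_{[t]}^\top x_{t+1}$. Since $|u|\le1/16$, the function $\phi=4(u-2u^2)$ satisfies $\phi\ge-1/2$ and $\phi^2\le24u^2$. Apply Lemma 2 to $p$ and the conditional law of $x_{t+1}$ given $x_1,\dots,x_t$:
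$$\begin{aligned}\mathbb E_\nu\mathbb E_p[u-2u^2]&\ge\mathbb E_\nu[u(x_{t+1})-8u(x_{t+1})^2]-d_{t+1}/4\\&\ge\mathbb E_\nu[\theta v_t-8\theta^2v_t^2]-d_{t+1}/4.\end{aligned}\tag{15}$$
The second line holds because $z-8z^2$ is concave with its maximum at $1/16$, so clipping cannot decrease it.

*d) Second moments.* Let $Q$ be the matrix of Lemma 3 for $x_1,\dots,x_{t+1}$. Then $v_t=(Q\mathbf 1)_{t+1}$. Write
$$q_t\triangleq Q_{t,t+1}=x_t^\top V_{[t-1]}^{-1}x_{t+1}.$$
Evaluate the inequality $Q^2\preceq2Q+(4/r)I$ on the vector $\mathbf 1$, and also take its trace. By exchangeability,
$$\mathbb E_\nu v_t^2\le2\mathbb E_\nu v_t+\frac4r,\qquad\mathbb E_\nu q_t^2\le\frac4{rt},\qquad\mathbb E_\nu v_t=t\,\mathbb E_\nu q_t.\tag{16}$$

*e) Decoupling.* Let $\nu'$ be the law of $x_1,\dots,x_{t+1}$ obtained from $\nu$ by making $x_t$ and $x_{t+1}$ conditionally independent given $x_1,\dots,x_{t-1}$, with unchanged conditional marginals. These two marginals coincide. Denote their mean by $\delta_t$. Then
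$$B_t\triangleq\mathbb E_{\nu'}q_t=\mathbb E_\nu\big[\delta_t^\top V_{[t-1]}^{-1}\delta_t\big]\ge0.$$
The divergence of the corresponding marginal of $\nu$ from $\nu'$ is $I_t$, and $|q_t|\le1/r$. Lemma 2 with $\phi=-4\theta q_t$ gives
$$\theta\,\mathbb E_\nu q_t\ge\theta B_t-4\theta^2\mathbb E_\nu q_t^2-I_t/4.$$
Combining this with (16) and $\frac12\le1-16\theta\le1$,
$$\mathbb E_\nu[\theta v_t-8\theta^2v_t^2]\ge(1-16\theta)\,\theta t\,\mathbb E_\nu q_t-\frac{32\theta^2}r\ge\frac{\theta tB_t}2-\frac{48\theta^2}r-\frac{tI_t}4.$$
Summing over $t$ and using (13)–(15),
$$-\log Z\ge\frac\theta2\sum_{t=1}^mtB_t+md_1-\frac{48m\theta^2}r.\tag{17}$$

*f) Using the risk gap.* Let $w$ represent any member of $\mathcal F_k$, and let $f=w^\top x_1$. The inequality $\delta^\top V^{-1}\delta\ge2v^\top\delta-v^\top Vv$, with $v=\tau w/m$, gives
$$B_t\ge\frac{2\tau}m\mathbb E_\nu f-\frac{\tau^2}{m^2}\big(rC^2+m\,\mathbb E_\nu f^2\big).$$
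Since $B_t\ge0$ and $\sum_{t\le m}t\ge m^2/2$, it follows that
$$\frac\theta2\sum_{t=1}^mtB_t\ge m\,\mathbb E_\nu\chi-\frac{\theta\tau^2rC^2}4,\qquad\chi\triangleq\frac\theta4(2\tau f-\tau^2f^2).$$
We have $|\tau f|\le1/3$, so $|\chi|\le1$ and $\chi^2\le\theta^2\tau^2f^2/2$. By Property 1 and $\tau\le1/(3\beta)$,
$$\chi-\chi^2\ge\theta\tau\big(f/2-\tau f^2/3\big)\ge\theta\tau\,G(f).$$
The Donsker–Varadhan inequality now yields
$$\mathbb E_\nu\chi+d_1\ge-\log\mathbb E_pe^{-\chi}\ge\mathbb E_p[\chi-\chi^2]\ge\theta\tau\,\mathbb E_pG(f).$$
Substitute into (17) and maximize over $w$:
$$-\log Z\ge m\theta\tau\Delta_k-\frac{\theta\tau^2rC^2}4-\frac{48m\theta^2}r.$$
By (7), each subtracted term is at most $m\theta\tau y/2$. ∎

*Proof of the upper bound:* The levels of Sec. III-B satisfy $\psi_k(y_k)/y_k\le\omega\pi_k$ for every $k$. We claim that $\sum_k\pi_ky_k<\Delta/2$. Otherwise, scale them down to levels $y_k'$ with $\sum_k\pi_ky_k'=\Delta/2$. Monotonicity of (6) gives
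$$\Psi(\Delta/2)\le\sum_k\psi_k(y_k')\le\omega\Delta/2=\Psi(\Delta/2)/2,$$
which is impossible because $\Psi(\Delta/2)>0$.

Let $\omega'=\omega/(18000\beta)$. If (10) holds for agent $k$, then $\omega'\pi_k\le m_k\theta_k\tau_k$. Lemma 1 and Jensen's inequality then give
$$\mathbb E\exp\{-\omega'\pi_k\gamma\mu_k^\gamma(c_k)\}\le\exp\{-\omega'\pi_k(\Delta_k-y_k)\}.$$
The same bound holds for the other agents, since $c_k=0$ and $\Delta_k<1=y_k$. By independence and Markov's inequality, $\mathbb P(\gamma\mu^\gamma(c)\le0)\le e^{-\omega'\Delta/2}$. A union bound over $\gamma$ completes the proof. ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

We draw the likelihoods at random. We then show that, given the training data, the uncertainty in a shift common to both drifts can exceed their separation. The prior uses the paired perturbations of [18] and the heavy and light symbols familiar from two-sample testing [11], [12].

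Fix $y\in(0,1]^K$ with $\sum_k\pi_ky_k\ge256\Delta$. By continuity, it suffices to prove the bound with $\sum_k\psi_k(y_k)$ in place of $\Psi(256\Delta)$.

*a) Construction.* For each agent, dropping the index $k$, set
$$M=\lceil C^2/y\rceil,\qquad\xi=\sqrt{y/32}.$$
Features are signed basis vectors $se_j$ with $s=\pm1$. We call $\{e_j,-e_j\}$ *cell* $j$. Let the $\sigma_j$ be fair signs and the $\rho_j$ be uniform on $[-1,1]$. All random choices are independent across cells and agents. We define two priors, indexed by $\gamma_0\in\{-1,+1\}$, using two types of agents.

*Type I ($N>M/64$).* There are $M$ cells. Under prior $\gamma_0$,
$$L(se_j|\gamma_0)=\frac1{2M},\qquad L(se_j|-\gamma_0)=\frac{1-\gamma_0\xi\sigma_js}{2M}.$$

*Type II ($N\le M/64$).* There are $M+2N$ cells. A uniformly random set of $2N$ cells is *heavy*, and the others are *light*. Under both priors,
$$L(se_j|\gamma)=\frac{1+\rho_js}{8N}\ \ (j\text{ heavy}),\qquad L(se_j|\gamma)=\frac{1+\gamma\xi\sigma_js}{4M}\ \ (j\text{ light}).$$

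Consider the weight vector with $w_j=0$ on heavy cells and $w_j=\xi\sigma_j$ elsewhere. It has $\|w\|^2=M\xi^2\le C^2$, and its logits are bounded by $1$. By Property 1, its expected gain is at least $\xi^2/8$ for type I and $3\xi^2/16$ for type II. Thus $\Delta_k\ge y_k/256$, and every draw is $\Delta$-admissible.

*b) The two priors yield similar data.* Let $\mathbb P_{+1}$ and $\mathbb P_{-1}$ be the laws of all training data under the two priors. They differ only at agents of type I. For such an agent, let $U_n$ be the law of $n$ uniform features. Let $W_n$ be the law of $n$ perturbed features, averaged over $\sigma$.

Convexity gives $\mathsf D(W_n\|U_n)\le n\xi^2$. Also, with $\sigma'$ an independent copy of $\sigma$,
$$e^{\mathsf D(W_n\|U_n)}\le\sum\frac{W_n^2}{U_n}=\mathbb E\Big(1+\frac{\xi^2\sigma^\top\sigma'}M\Big)^n\le\cosh^M\Big(\frac{n\xi^2}M\Big)\le e^{n^2\xi^4/(2M)}.$$
Given the labels, with class sizes $n_+$ and $n_-$, the two laws at this agent are $U_{n_+}\otimes W_{n_-}$ and $W_{n_+}\otimes U_{n_-}$.

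The affinity $\sum\sqrt{PP'}$ is multiplicative over products. It is at least $e^{-\mathsf D(P\|P')/2}$ by Jensen's inequality, and its square is at most $2\sum\min\{P,P'\}$ by the Cauchy–Schwarz inequality. Hence
$$\sum_{\text{data}}\min\{\mathbb P_{+1},\mathbb P_{-1}\}\ge\frac12\exp\Big\{-\sum_{k\text{ of type I}}\min\Big(N_k\xi_k^2,\frac{N_k^2\xi_k^4}{2M_k}\Big)\Big\}.\tag{18}$$
Each minimum in the exponent is at most $\frac{Ny}{32}\min\{1,Ny^2/C^2\}$. For type I we have $Ny/C^2>1/64$, so by (6) it is at most $2\psi(y)$.

*c) Posterior at an agent of type II.* Fix all training data and the internal randomness of the rule, so that the $c_k$ are fixed. The posterior of the type II parameters is the same under both priors. Let $n_j$ be the number of examples in cell $j$, and call the cell *occupied* if $n_j\ge1$.

Consider a cell with $n\ge1$ examples, $n'$ of which have $s=+1$. Averaged over $\rho_j$, its likelihood when heavy is
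$$\frac{(4N)^{-n}}{(n+1)\binom n{n'}}\ge\frac{(4N)^{-n}2^{1-n}}{n+1}.$$
Averaged over $\sigma_j$, its likelihood when light is at most $(4M)^{-n}2^{n-1}$. To see this, bound all but one of the factors $1\pm\xi$ by $2$.

Each heavy set that omits $j$ contains at least $N$ unoccupied cells, any of which can be exchanged for $j$. Each heavy set that contains $j$ arises from at most $M$ such exchanges. Therefore the posterior odds satisfy
$$\frac{\mathbb P(j\text{ light})}{\mathbb P(j\text{ heavy})}\le\frac MN\,(n+1)\Big(\frac NM\Big)^n4^{n-1}\le(n+1)16^{1-n}\le2.\tag{19}$$

Given the heavy sets, the cell parameters are independent. We represent them using independent fair signs $\zeta_j$.

- For a light cell, the posterior mean of $\sigma_j$ has absolute value at most $\tanh(n_j\operatorname{artanh}\xi)\le n_j\xi$. With probability equal to this absolute value, declare the cell *pinned* and give $\sigma_j$ its more likely value. Otherwise set $\sigma_j=\zeta_j$.

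- For a heavy cell, $(1+\rho_j)/2$ has a beta posterior, so $\rho_j$ has density at most $(n_j+1)/2$. Draw $\upsilon_j$ uniformly from $(0,\frac12)$, and let $\zeta_j$ choose between the quantiles of orders $\upsilon_j$ and $\upsilon_j+\frac12$. This is a Bernoulli decomposition in the sense of [19]. It gives $\rho_j=\bar\rho_j+z_j\zeta_j$, where $\bar\rho_j$ and $z_j$ depend only on $\upsilon_j$, and $z_j\ge1/(2(n_j+1))$.

By (19), and because $n(n+1)^216^{1-n}\le4$, every occupied cell satisfies
$$\mathbb P(j\text{ heavy})\ge\frac13,\qquad\mathbb P(j\text{ pinned})\le\frac{4\xi}{n_j+1}.\tag{20}$$

*d) Comparing the shift with the separation.* Now let $j$ range over the cells of all type II agents. The values $N,M,C,\xi,y$ are those of the agent $k$ that owns the cell. Put $b_j=\pi_k[c_k(e_j)-c_k(-e_j)]/2$.

Let $\mathcal G$ record the heavy sets, the pinned cells and the $\upsilon_j$. Apart from a term that is $\mathcal G$-measurable and the same for both classes, a heavy cell adds $\rho_jb_j/(4N)$ to $\mu^{\gamma_0}(c)$, and a light cell adds $\gamma_0\xi\sigma_jb_j/(2M)$. Under prior $\gamma_0$, a type I agent adds $\pi_k$ times the uniform average of $c_k$, which does not depend on $\gamma_0$. Thus, under prior $\gamma_0$,
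$$\mu^{\gamma_0}(c)=U+\gamma_0V+\sum_j\pm a_j\zeta_j.\tag{21}$$
The sum runs over cells that are not pinned. The quantities $U$, $V$ and $a_j\ge0$ are $\mathcal G$-measurable and do not depend on $\gamma_0$. The signs $\pm$ are determined by $\mathcal G$ and $\gamma_0$. Moreover,
$$|V|\le R\triangleq\sum_{j\text{ pinned}}\frac{\xi|b_j|}{2M},\qquad a_j\ge\frac{|b_j|}{8N(n_j+1)}\quad\text{for heavy }j.$$

Define
$$T=\sum_{j\text{ occupied}}\frac{\xi^2|b_j|}{M(n_j+1)},$$
and let $T'$ be the same sum restricted to heavy cells. Only occupied cells can be pinned, so (20) gives $\mathbb ER\le2T$ and $\mathbb ET'\ge T/3$. Since $T'\le T$, we get $\mathbb P(T'\ge T/6)\ge1/5$. Markov's inequality gives $\mathbb P(R>20T)\le1/10$. Hence, on a $\mathcal G$-measurable event of probability at least $1/10$,
$$R\le120\,T'\le\sum_jt_ja_j.\tag{22}$$
Here $t_j=30Ny/M\le1/2$ for occupied heavy cells, and $t_j=0$ otherwise.

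A type II agent has at most $N$ occupied cells and satisfies $N\le C^2/y$. Its contribution to $\sum_jt_j^2$ is therefore at most $900N^3y^4/C^4=900\psi(y)$.

Given $\mathcal G$, at least one value of $\gamma_0$ has $\gamma_0U\le0$. For that value, on the event (22), Eq. (21) and Lemma 4 show that $\gamma_0\mu^{\gamma_0}(c)\le0$ with probability at least $2^{-8}\exp\{-\sum_jt_j^2\}$. Consequently, for every data set, the two posterior failure probabilities sum to at least
$$\frac1{2560}\exp\Big\{-900\sum_{k\text{ of type II}}\psi_k(y_k)\Big\}.$$

Finally, sum over data sets with weights $\min\{\mathbb P_{+1},\mathbb P_{-1}\}$ and use (18). Under one of the two priors, the failure probability is at least $\frac1{10240}\exp\{-900\sum_k\psi_k(y_k)\}$. The worst case is at least this average, and $1/10240>2^{-14}$. ∎

## Appendix C: Proof of Theorem 2

Taking all $y_k=\Delta$ in (5) gives $\Psi(\Delta)\le K\psi(\Delta)$. Conversely, in any feasible $y$, the coordinates that are at least $\Delta/2$ sum to at least $K\Delta/2$. Monotonicity of (6) then gives $\Psi(\Delta)\ge K\psi(\Delta/2)$.

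Since $\psi(y)\le\psi(ty)\le t^4\psi(y)$ for $t\ge1$, both exponents in (11) are of order $K\psi(\Delta)$. For $\varepsilon\le2^{-15}$, both $\log(2^{-14}/\varepsilon)$ and $\log(2/\varepsilon)$ are of order $\log(1/\varepsilon)$. Thus the condition $\psi(\Delta)\gtrsim\kappa$ is necessary and, with a larger constant, sufficient. Solving it for $N$ in each term of (4) gives (12). ∎

## Appendix D: Proof of Theorem 3

*a) The rule.* Let $\eta=\Delta/C^2$ and $\theta=\Delta/(2\beta)$. Given a mean $\bar h$ and a covariance $\Sigma$, agent $k$ computes, for each label $\gamma$,
$$x_n^\gamma=\tfrac12\,\mathbb 1[\tilde\gamma_{k,n}=\gamma]\,(I+\Sigma/\eta)^{-1/2}(\tilde h_{k,n}-\bar h),\qquad Y_k^\gamma=\sum_{n<n'}J(x_n^\gamma,x_{n'}^\gamma),$$
where $J(x,x')=\theta x^\top x'+\theta^2(x^\top x')^2$. Note that $\|x_n^\gamma\|\le1$.

At time $i$, the agent feeds $Y_k^{-1}-Y_k^{+1}$ into (1), using the running mean and covariance of its stream. These converge almost surely to the moments of $L_k(\cdot|\gamma_0)$, which we denote by $\bar h$ and $\Sigma$ from now on. Put $Y^\gamma=\sum_kY_k^\gamma$. The inputs to (1) converge, and so do the powers of $A$. Hence $\lambda_{k,i}/i\to(Y^{-1}-Y^{+1})/K$, and it suffices to bound $\mathbb P(Y^{-\gamma_0}\le Y^{\gamma_0})$.

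*b) Means.* For the true label, $x_1^{\gamma_0}$ has mean zero. Its second moment matrix has norm at most $\eta/8$ and trace at most $1$. Therefore
$$E_0\triangleq\mathbb EY^{\gamma_0}\le K\binom N2\frac{\theta^2\eta}8.$$

For the other label, let $\delta=\mathbb E[\tilde\gamma_{k,1}\tilde h_{k,1}]$. Then $\|\mathbb Ex_1^{-\gamma_0}\|^2=\frac\eta4\delta^\top(\eta I+\Sigma)^{-1}\delta$. Let $w$ represent a member of $\mathcal F_k$, and set $f=\tilde\gamma_{k,1}w^\top\tilde h_{k,1}$ and $\tau=2/(9\beta)$. Since $w^\top\Sigma w\le2\mathbb Ef^2$, Property 1 gives
$$\delta^\top(\eta I+\Sigma)^{-1}\delta\ge2\tau\mathbb Ef-\tau^2(\Delta+2\mathbb Ef^2)\ge4\tau\,\mathbb EG(f)-\tau^2\Delta.$$
After maximizing over $w$, the average of the right side over the agents is at least $3\tau\Delta=4\theta/3$. Thus
$$E_1\triangleq\mathbb EY^{-\gamma_0}\ge K\binom N2\frac{\theta^2\eta}3\ge\frac{KN^2\Delta^3}{36\beta^2C^2},\qquad E_0\le\frac38E_1.$$

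*c) Variances.* Fix an agent and a label, and let $\bar J=\mathbb EJ(x_1,x_2)$. We have $J^2\le4\theta^2(x_1^\top x_2)^2$ and $\mathbb Ex_1^\top x_2\ge0$, so $\mathbb EJ^2\le4\bar J$.

Write $J(x,x')=\Phi(x)^\top\Phi(x')$ with $\Phi(x)=(\sqrt\theta x,\theta\,x\otimes x)$. Bounding the operator norm by the Frobenius norm,
$$\mathbb E[J(x_1,x_2)J(x_1,x_3)]\le\|\mathbb E\Phi\Phi^\top\|\,\|\mathbb E\Phi\|^2\le(\mathbb EJ^2)^{1/2}\bar J\le2\bar J^{3/2}.$$
Disjoint pairs are independent, so
$$\operatorname{Var}Y_k^\gamma\le4\binom N2\bar J+2N(N-1)(N-2)\bar J^{3/2}\le4\,\mathbb EY_k^\gamma+6(\mathbb EY_k^\gamma)^{3/2}.$$
By independence across agents and superadditivity of $z^{3/2}$, the same final bound holds for $Y^\gamma$.

If $E_1\ge1$, then $Y^{-\gamma_0}-Y^{\gamma_0}$ has mean at least $5E_1/8$ and variance at most $40E_1^{3/2}$. Chebyshev's inequality bounds the failure probability by $102.4/\sqrt{E_1}$. This bound is trivial if $E_1<1$, and part i) follows.

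*d) Converse.* Use the type I construction of Appendix B at every agent, with $y=256\Delta$ and independent streams. Neither admissibility nor (18) used the condition $N>M/64$. Under prior $\gamma_0$ and state $\gamma_0$, the streams are uniform and independent of the training data. Their law is thus the same for both values of $\gamma_0$. The two error probabilities therefore sum to at least the right side of (18). Finally, $N^2\xi^4/(2M)\le2^{13}N^2\Delta^3/C^2$. ∎

## Appendix E: Proof of Proposition 1

Let $v=(4\Delta/C)e_0$, and take an integer $M\ge C^2/\Delta^2$. At every agent, class $-1$ produces $-v$, and class $+1$ produces $v+e_j/2$ with $j$ uniform on $[M]$. The vector $w=Ce_0$ has gain $G(4\Delta)\ge\Delta$, so the likelihoods are admissible. Every $f\in\mathcal F_k$ satisfies
$$|f(-v)|\le4\Delta,\qquad\mu_k^{+1}(f)\le4\Delta+\frac{C}{2\sqrt M}\le5\Delta.$$

Let $\hat p_k$ be the fraction of positive labels at agent $k$. Consider the vector with entry $120\Delta$ at each coordinate $j\ge1$ seen in training, and zero elsewhere. Its norm is at most $120\Delta\sqrt N\le C$, and its logits are at most $60\Delta\le1/2$. By Property 1, its empirical gain is $\hat p_kG(60\Delta)\ge26\hat p_k\Delta$.

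The empirical minimizer $\tilde f_k$ gains at least as much. Since $G(z)\le z/2$,
$$\frac1N\sum_n\tilde\gamma_{k,n}\tilde f_k(\tilde h_{k,n})\ge52\hat p_k\Delta.$$
Removing the labels changes the left side by at most $8\Delta$. The training mean of $\tilde f_k$ is therefore at least $52\hat p_k\Delta-8\Delta$.

If the average of the $\hat p_k$ is at least $1/4$, the network training mean is at least $5\Delta$, and the drift under class $+1$ is not positive. By Hoeffding's inequality, this average is below $1/4$ with probability at most $e^{-KN/8}$. ∎

## Appendix F: Auxiliary Results

**Property 1 (Logistic Gain).** *For all $z$, we have $z/2-z^2/8\le G(z)\le z/2$. If $\beta\ge1$ and $|z|\le\beta$, then $G(z)\le z/2-z^2/(9\beta)$.*

*Proof:* Write $G(z)=z/2-\log\cosh(z/2)$ and use $0\le\log\cosh x\le x^2/2$. On $x>0$, the ratio $\log\cosh(x)/x^2$ decreases and $\log\cosh(x)/x$ increases. For $|z|\le\beta$, this gives
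$$\log\cosh(z/2)\ge\frac{z^2}{\beta^2}\log\cosh(\beta/2)\ge\frac{z^2}\beta\log\cosh(1/2)\ge\frac{z^2}{9\beta}.\qquad∎$$

**Lemma 2 (Change of Measure).** *For probability measures $P,P'$ and a bounded function $\phi\ge-1/2$,*
$$\mathbb E_P\phi\ge\mathbb E_{P'}[\phi-\phi^2]-\mathsf D(P'\|P).$$

*Proof:* We have $\phi-\phi^2\le\log(1+\phi)$. The Donsker–Varadhan inequality gives $\mathbb E_{P'}\log(1+\phi)\le\mathsf D(P'\|P)+\log(1+\mathbb E_P\phi)$, and the last term is at most $\mathbb E_P\phi$. ∎

**Lemma 3 (Leave-Two-Out Matrix).** *Let $r\ge3$, let $x_1,\dots,x_n$ lie in the unit ball, and define $V_S$ as in (8). Set $Q_{ii}=0$ and $Q_{ij}=x_i^\top V_{[n]\setminus\{i,j\}}^{-1}x_j$ for $i\ne j$. Then*
$$Q^2\preceq2Q+(4/r)I.$$

*Proof:* Let $H_{ij}=x_i^\top V_{[n]}^{-1}x_j$. Then $0\preceq H\preceq I$ and $H_{ii}\le s\triangleq1/(r+1)$.

For $i\ne j$, let $B$ be the $2\times2$ Gram matrix of $x_i,x_j$ with respect to $V_{[n]\setminus\{i,j\}}^{-1}$. By the Woodbury identity, $(I+B)^{-1}$ equals the $\{i,j\}$ block of $I-H$. Inverting this block gives
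$$Q_{ij}=\frac{H_{ij}}{(1-H_{ii})(1-H_{jj})-H_{ij}^2}.$$
Define $\bar Q$ by this formula for all $i,j$, including $i=j$. Let $\Lambda=\operatorname{diag}(1/(1-H_{ii}))$, and let $\circ$ denote the entrywise product. Then
$$\bar Q=\sum_{l\ge0}\Lambda^{l+1}H^{\circ(2l+1)}\Lambda^{l+1}.$$

For $X\succeq0$, the Schur product theorem applied to $X$ and to $\|X\|I-X$ gives $0\preceq H\circ X\preceq s\|X\|I$. Hence $\bar Q\succeq0$ and
$$\|\bar Q\|\le\sum_{l\ge0}\frac{s^{2l}}{(1-s)^{2l+2}}=\frac1{1-2s}\le2.$$
Also, $0\le\bar Q_{ii}=H_{ii}/(1-2H_{ii})\le1/(r-1)$. Since $Q$ is $\bar Q$ with its diagonal removed, its spectrum lies in $[-1/(r-1),2]$. On this interval, $z^2-2z\le4/r$. ∎

The last lemma is a form of the lower tail estimate for Rademacher sums in [20].

**Lemma 4 (Rademacher Sums).** *Let $\zeta_j$ be finitely many independent fair signs, let $a_j\ge0$, and let $t_j\in[0,1/2]$. Then*
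$$\mathbb P\Big(\sum_ja_j\zeta_j\ge\sum_ja_jt_j\Big)\ge2^{-8}\exp\Big\{-\sum_jt_j^2\Big\}.$$

*Proof:* Let $\mathbb P'$ make the $\zeta_j$ independent with means $t_j$. Put $X=\sum_ja_j(\zeta_j-t_j)$ and $s^2=\mathbb E'X^2$. We may assume $s>0$.

Each summand is centered and takes each of its values with probability at least $1/4$. Its fourth moment is thus at most four times its squared variance, and hence $\mathbb E'X^4\le4s^4$. Hölder's inequality gives $\mathbb E'|X|\ge s/2$, so $\mathbb E'\max\{X,0\}\ge s/4$. By the Cauchy–Schwarz inequality, $\mathbb P'(X\ge0)\ge1/16$.

A second application of that inequality gives $\mathbb P'(X\ge0)^2\le\mathbb P(X\ge0)\prod_j(1+t_j^2)$, which proves the claim. ∎
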